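# Bounding the Positional Bias of NoPE Transformers by Tracking Token Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformers without positional embeddings (NoPE) are slow to develop position-dependent attention. Gelberg et al. (2025) support this finding with a propagation theorem: at initialization, nearly equal embeddings yield nearly equal hidden states, small positional bias, and small query and key gradients, at every sequence length. We give a short proof that rests on one fact: an average of tokens lies in their convex hull. First, this limits the growth of the tokens' diameter to a fixed factor per layer. Second, it bounds every term in an exact formula for the gradients. Third, integrating that formula bounds the bias. The proof needs no softmax perturbation estimate and no nonlinear recursion. It also removes the requirement that the initial spread be small.

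## 1. Introduction

A causal transformer can recover token positions from its mask alone (Haviv et al., 2022; Kazemnejad et al., 2023), yet it trains faster with rotary positional embeddings (RoPE; Su et al., 2024). Gelberg et al. (2025) build their DroPE method on this gap. Their main theoretical result, Theorem 3.4, shows that a NoPE network at initialization preserves the uniformity of its embeddings, which limits how quickly its heads can acquire positional preferences.

Their proof, the only one we know of, compares each head with uniform attention. It bounds the logits, applies a smoothness estimate for softmax, and approximates head outputs by prefix means. This produces a quadratic recursion, which is closed by taking the initial spread small enough. The argument uses eight intermediate statements, together with separate estimates for the bias and its gradients.

We show that this approximation is unnecessary. If uniformity is measured by the *diameter* of the tokens, the forward pass can be controlled without looking at the attention scores, and one differentiation gives everything else.

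**Contributions.**

1. In Section 3, we state the theorem under the original assumptions, with explicit constants and for every initial spread. Appendix B contains the whole proof, in three short steps.
2. In Section 4, we identify the one step that uses the absence of positional embeddings, and check that the linear rate is optimal.

## 2. Preliminaries

**Self-attention.** Consider a causal transformer with $L$ layers, $H$ heads per layer, and width $d=Hd_k$. Given inputs $h_1,\dots,h_T\in\mathbb R^d$, a NoPE head computes

$$
s_{ij}=\frac{(W_Qh_i)^\top W_Kh_j}{\sqrt{d_k}},\qquad
\alpha_{ij}=\frac{e^{s_{ij}}}{\sum_{p\le i}e^{s_{ip}}},\qquad
m_i=\sum_{j\le i}\alpha_{ij}h_j,\qquad z_i=W_Vm_i, \tag{1}
$$

where $j\le i$. We call $m_i$ the *attended mean* at position $i$.

**Transformer layers.** Let $x^{(1)}_1,\dots,x^{(1)}_T$ be the embeddings. Layer $l$ feeds $h^{(l)}_i=N(x^{(l)}_i)$ to its heads and returns

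$$
x_i^{(l+1)}=F\Big(x_i^{(l)}+W_O\big[z_i^{(l,1)},\dots,z_i^{(l,H)}\big]\Big). \tag{2}
$$

The maps $N$ and $F$ act on one token at a time and, like the weights, may vary by layer. In a pre-norm model, $N$ is the normalization and $F(y)=y+\mathrm{MLP}(N(y))$.

Gelberg et al. use one symbol for $x$ and $h$, so we bound both. To identify the two literally, take $N=\mathrm{id}$, start from normalized embeddings, and let $F$ end with a normalization.

**Initialization.** For $B\ge1$, call the network *$B$-bounded* if, in every layer,

- $W_Q,W_K,W_V,W_O$ have operator norm at most $B$,
- $N$ and $F$ are $B$-Lipschitz, and
- $\|h_i\|\le\sqrt d$ for all $i$.

These are the standing conditions of the original proof, with the normalization and MLP constants merged into that of $F$. Appendix A verifies that Gaussian initialization satisfies them with probability at least $1-\delta$, for any given $\delta\in(0,1)$ and a value of $B$ independent of the input and its length.

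## 3. Convexity suffices to propagate uniformity

We begin with the two quantities that the theorem controls.

> **Definition 3.1** (Gelberg et al., 2025). The *prefix-spread* of a sequence $a=(a_1,\dots,a_T)$ is
> $$\Delta(a)=\max_{j\le i\le T}\|a_j-\bar a_i\|,\qquad \bar a_i=\frac1i\sum_{j\le i}a_j.$$
> Fixed real weights $c_{ij}$ are *centered* if $\sum_{j\le i}c_{ij}=0$ for every $i$. The associated *positional bias* of a head is
> $$\mathsf A^c=\frac1T\sum_{i=1}^T\sum_{j\le i}c_{ij}\alpha_{ij}.$$

Prefix means are awkward to follow through a network, because they commute with neither attention nor nonlinear maps. We follow the diameter

$$D(a)=\max_{i,j}\|a_i-a_j\|,$$

which agrees with $\Delta(a)$ up to a factor of two.

> **Observation 1.** Whatever the attention weights are, the attended means lie in the **convex hull** of the inputs. Hence $\|m_i-m_j\|\le D(h)$, which controls the forward pass, and $\|h_j-m_i\|\le D(h)$, which controls the gradients.

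### 3.1. Theoretical analysis

**Warm-up: diameter zero.** If all tokens coincide, their convex hull is a point. Every attended mean equals that point, so the tokens still coincide after the layer. Each row of scores is constant for every choice of $W_Q$ and $W_K$, so the bias and its gradients vanish. This is the constant-sequence argument of Gelberg et al. (Proposition 3.2). Our proof extends it from a point to a set of any diameter.

**The general case.** Write $\|c\|_\infty=\max_{j\le i}|c_{ij}|$. As in the original theorem, $W_Q$ and $W_K$ belong to the head whose bias is measured. We bound gradients in the Frobenius norm, which dominates the operator norm.

> **Theorem 3.2.** Consider a $B$-bounded NoPE transformer, any length $T$, any centered weights $c$, and any $\varepsilon\ge0$. If $\Delta(x^{(1)})\le\varepsilon$, then for every layer $l\le L$ and each of its heads,
> $$\Delta(x^{(l)}),\ \Delta(h^{(l)})\le C_1\varepsilon,\qquad |\mathsf A^c|\le C_2\varepsilon,\qquad \Big\|\frac{\partial\mathsf A^c}{\partial W_Q}\Big\|_F,\ \Big\|\frac{\partial\mathsf A^c}{\partial W_K}\Big\|_F\le C_3\varepsilon,$$
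> where
> $$C_1=2B^L\big(1+B^3\sqrt H\big)^{L-1},\qquad C_2=B^2\sqrt H\,\|c\|_\infty C_1,\qquad C_3=B\sqrt H\,\|c\|_\infty C_1.$$
> In particular, with high probability over the initialization, these bounds hold simultaneously for all such inputs of all lengths.

This contains Theorem 3.4 of Gelberg et al., which gives the bounds for sufficiently small $\varepsilon$. Their statement leaves the dependence on $B$ and $\|c\|_\infty$ implicit. Both appear in their proof, and Section 4 shows that neither can be removed.

The proof in Appendix B runs as follows. Averaging cannot increase the diameter, and each remaining operation in a layer increases it by at most a fixed factor. The gradients of $\mathsf A^c$ are averages of rank-one matrices that each contain a factor $h_j-m_i$, so they are $O(D(h))$. Finally, $\mathsf A^c$ vanishes at $W_Q=0$, so its derivative controls its value.

## 4. Uniformity propagates with or without RoPE

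**Where NoPE is used.** Our bound on the spread needs only that each row of $\alpha$ is a probability vector. It therefore holds, with the same $C_1$, for RoPE and for any other change to the scores. Gelberg et al. note the case $\varepsilon=0$ of this for RoPE.

NoPE is needed for the gradient formula, where $s_{ij}$ must be the *same* linear function of $h_j$ for every $j$. RoPE rotates each key differently, and the factor $h_j-m_i$ no longer appears.

> **Observation 2.** Both architectures keep nearly equal tokens nearly equal. What distinguishes NoPE is that nearly equal tokens **force** a small positional bias.

**Why the linear rate is optimal.** Take $T=2$, $c_{11}=0$, and $c_{22}=-c_{21}=\gamma>0$. In the first layer,

$$
\mathsf A^c=\frac\gamma2\tanh u,\qquad u=\frac{(W_Qh_2)^\top W_K(h_2-h_1)}{2\sqrt{d_k}}.
$$

If $W_Q$ or $W_K$ is multiplied by $t$, the derivative of the bias at $t=1$ is $\frac\gamma2u\operatorname{sech}^2u$. Let $h_1$ approach $h_2$ along a direction not orthogonal to $W_K^\top W_Qh_2$. Then the bias and this derivative have exact order $\|h_2-h_1\|$. Their leading coefficients are proportional to $\gamma$ and to the scale of $W_Q$, so $C_2$ and $C_3$ must depend on $\|c\|_\infty$ and $B$.

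## 5. Related work

The theorem and its setting are due to Gelberg et al. (2025), who also center their gradient formulas, at the prefix mean. The tools we use are standard, and our contribution is the short route to their theorem. That averaging cannot increase diameter is classical for Markov chains (Dobrushin, 1956), and Coward et al. (2020) and Geshkovski et al. (2023) use shrinking convex hulls to study attention. Our gradient formula is the log-derivative identity familiar from policy gradients (Williams, 1992; Sutton et al., 2000). Centering at the attended mean appears in the attention Jacobians of Kim et al. (2021) and Castin et al. (2024), and Chen et al. (2026) bound query gradients by the dispersion of the keys. In the literature on rank collapse (Dong et al., 2021; Wu et al., 2024), the closest result is that of Noci et al. (2022): under uniform attention, query and key gradients vanish when all tokens coincide.

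## 6. Discussion and extensions

The propagation theorem follows from convexity (Observation 1), and only its conclusions about bias are specific to NoPE (Observation 2). The argument is deterministic, so it applies at any stage of training at which the network is $B$-bounded. As in the original proof, the constants are exponential in depth and include the Lipschitz constant of the normalization. They establish independence of the sequence length, but need not be numerically small for a practical model.

## A. Extended preliminaries

Both the original proof and ours start from the routine fact that a freshly initialized pre-norm network is $B$-bounded with high probability. We record the details here.

**Weights.** Suppose the layers contain $R$ weight matrices in total, each with at most $n$ rows and columns and with i.i.d. $\mathcal N(0,\sigma^2)$ entries. Each such matrix satisfies

$$\Pr\big[\|W\|>\sigma(2\sqrt n+t)\big]\le e^{-t^2/2}\qquad(t\ge0)$$

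(Davidson and Szarek, 2001, Theorem II.13). By a union bound, with probability at least $1-\delta$, all of them have operator norm at most $b=\sigma\big(2\sqrt n+\sqrt{2\log(R/\delta)}\big)$.

**Normalization.** At initialization, RMSNorm with stabilizer $\eta>0$ is $N(x)=x/\rho$, where $\rho=(\eta+\|x\|^2/d)^{1/2}$. Thus $\|N(x)\|\le\sqrt d$. The Jacobian $\rho^{-1}\big(I-xx^\top/(d\rho^2)\big)$ is symmetric with eigenvalues in $[0,\eta^{-1/2}]$, so $N$ is $\eta^{-1/2}$-Lipschitz. LayerNorm is the same map preceded by an orthogonal projection and obeys the same bounds.

Some such Lipschitz bound is necessary. With $\eta=0$, shrinking the embeddings would reduce their spread without changing the first layer's attention.

**MLPs.** Let $\phi$ be a Lipschitz activation. The map $u\mapsto W_2\phi(W_1u)$ is $\lambda$-Lipschitz with $\lambda=b^2\operatorname{Lip}(\phi)$. For a gated MLP $u\mapsto W_3(\phi(W_1u)\odot W_2u)$ with $\phi(0)=0$, the product rule gives $\lambda=2b^3\sqrt d\operatorname{Lip}(\phi)$ on the ball $\|u\|\le\sqrt d$, which contains the range of $N$. In either case $F$ is $(1+\lambda\eta^{-1/2})$-Lipschitz, and we may take

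$$B=\max\{b,\ \eta^{-1/2},\ 1+\lambda\eta^{-1/2}\}.$$

Neither this value nor the event on which it is valid involves the input or $T$.

## B. Theoretical results and proofs

### B.1. Proof of Theorem 3.2

Any two convex combinations $u=\sum_j\mu_ja_j$ and $v=\sum_p\nu_pa_p$ of a sequence $a$ satisfy

$$
\|u-v\|=\Big\|\sum_{j,p}\mu_j\nu_p(a_j-a_p)\Big\|\le D(a). \tag{3}
$$

This proves Observation 1 and gives $\Delta(a)\le D(a)$. The triangle inequality through $\bar a_T$ gives $D(a)\le2\Delta(a)$. In particular, $D(x^{(1)})\le2\varepsilon$.

**Spread bound.** By (3), each head in layer $l$ has

$$D(z)\le B\,D(m)\le B\,D(h^{(l)})\le B^2D(x^{(l)}).$$

In (2), concatenating the heads costs a factor $\sqrt H$, the residual connection adds at most $D(x^{(l)})$, and $W_O$ and $F$ each cost a factor $B$. Therefore

$$D(x^{(l+1)})\le B\big(1+B^3\sqrt H\big)\,D(x^{(l)}).$$

Iterating, and using $D(h^{(l)})\le B\,D(x^{(l)})$, we obtain

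$$
D(x^{(l)}),\ D(h^{(l)})\le C_1\varepsilon\qquad(l\le L). \tag{4}
$$

Since $\Delta\le D$, the first claim follows.

**Q/K gradient bounds.** Fix a head. Its inputs $h=h^{(l)}$ do not depend on its own $W_Q$ and $W_K$. Differentiating $\log\alpha_{ij}=s_{ij}-\log\sum_{p\le i}e^{s_{ip}}$ with respect to either matrix gives

$$\nabla\alpha_{ij}=\alpha_{ij}\Big(\nabla s_{ij}-\sum_{p\le i}\alpha_{ip}\nabla s_{ip}\Big).$$

Here $\nabla_{W_Q}s_{ij}=W_Kh_jh_i^\top/\sqrt{d_k}$ and $\nabla_{W_K}s_{ij}=W_Qh_ih_j^\top/\sqrt{d_k}$. In both cases the subtraction replaces the factor $h_j$ by $h_j-m_i$, so

$$
\begin{aligned}
\frac{\partial\mathsf A^c}{\partial W_Q}&=\sum_{j\le i\le T}\frac{\alpha_{ij}}T\cdot\frac{c_{ij}\,W_K(h_j-m_i)\,h_i^\top}{\sqrt{d_k}},\\[2pt]
\frac{\partial\mathsf A^c}{\partial W_K}&=\sum_{j\le i\le T}\frac{\alpha_{ij}}T\cdot\frac{c_{ij}\,W_Qh_i\,(h_j-m_i)^\top}{\sqrt{d_k}}.
\end{aligned}\tag{5}
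$$

The coefficients $\alpha_{ij}/T$ are nonnegative and sum to one, so each gradient is an average of rank-one matrices. By (3) and (4), $\|h_j-m_i\|\le C_1\varepsilon$. Also $\|h_i\|/\sqrt{d_k}\le\sqrt H$. Each of these matrices therefore has Frobenius norm at most $\|c\|_\infty B\sqrt H\,C_1\varepsilon=C_3\varepsilon$, and so does their average.

**$\mathsf A^c$ bound.** Replace $W_Q$ by $tW_Q$ in this head, and let $f(t)$ be the resulting bias. At $t=0$ we have $\alpha_{ij}=1/i$, so $f(0)=0$ because $c$ is centered. Pairing the first line of (5), evaluated at $tW_Q$, with $W_Q$ gives

$$
f'(t)=\sum_{j\le i\le T}\frac{\alpha_{ij}(t)}T\cdot\frac{c_{ij}\,(W_Qh_i)^\top W_K\big(h_j-m_i(t)\big)}{\sqrt{d_k}}.
$$

Since $m_i(t)$ is still a convex combination of the inputs, this is an average of numbers of absolute value at most $\|c\|_\infty B^2\sqrt H\,C_1\varepsilon=C_2\varepsilon$. Hence $|\mathsf A^c|=|f(1)-f(0)|\le C_2\varepsilon$.

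All three steps are deterministic given $B$-boundedness, so the high-probability statement follows from Appendix A. $\blacksquare$
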